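# Benign Overfitting in Conditional Average Treatment Effect Prediction without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction of the conditional average treatment effect (CATE) by minimum-norm interpolation in overparameterized linear models. Kato and Imaizumi (2022) bounded the risk of the T-learner by a quantity that need not vanish under covariate-dependent assignment, and concluded that this method requires randomization. We show that it requires neither randomization nor, for continuous covariates, overlap. Our bound holds for every propensity score and depends on it only through the group proportions $\pi_0,\pi_1$. Selection adds at most a dimension-free term of order $1/(n\pi_a^3)$ to the variance of group $a$. This order is sharp, and for Gaussian data it yields a necessary and sufficient condition for benign overfitting under all assignment rules. For non-vanishing proportions we also find the risk with its exact leading constant. When the effective dimension diverges, the variance equals that of a randomized trial to first order. It is then asymptotically no larger than the variance of the inverse probability weight (IPW)-learner with the true propensity score.

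## 1 Introduction

Individualized decisions rest on the CATE, the expected difference between two potential outcomes given the covariates. Each unit reveals only one of these outcomes, and the covariates usually influence which one. A model fitted to one treatment group is therefore trained on a selected sample and evaluated on the whole population.

Such models are often large enough to interpolate their data. In ordinary linear regression, Bartlett et al. (2020) showed that interpolation can be harmless, and described this *benign overfitting* through effective ranks of the covariance $\Sigma$. Kato and Imaizumi (2022) asked whether it survives selection. They studied the T-learner (Künzel et al., 2019), which fits the two groups separately, and the IPW-learner, which fits a reweighted response. Their main theorem assumes overlap and bounds the risk of the T-learner. The bound contains the deviation $\min_\zeta\|\Sigma-\zeta\Sigma_a\|$, where $\Sigma_a$ is the second-moment operator of group $a$. Since this term does not decrease with $n$, they recommend the IPW-learner under selection.

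In this study, we determine the effect of selection on the T-learner. We allow any propensity score, including deterministic rules, and we allow one group to be a vanishing fraction of the sample. We obtain three results.

1. **A bound without overlap** (Theorem 4.3). The deviation term can be deleted. Up to a constant, the variance of group $a$ is at most that of an unselected sample of the same size plus $1/(n\pi_a^3)$.
2. **A sharp threshold** (Theorems 4.4 and 4.5). For Gaussian data we characterize when overfitting is benign under all assignment rules. For a fixed benign covariance, this happens exactly when the smaller group has $\gg n^{2/3}$ units. Otherwise no estimator is uniformly consistent.
3. **The exact risk** (Theorems 4.6 and 5.1). For example, with eigenvalues $j^{-1}\log^{-\beta}(j+1)$ and noise variances $\sigma_0^2,\sigma_1^2$, the risk is asymptotic to $(\beta-1)(\sigma_0^2+\sigma_1^2)/\log n$ for every nontrivial propensity score. With overlap and equal noise variances, the IPW-learner has asymptotically at least twice this risk.

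**Related work.** Tsigler and Bartlett (2023) sharpened the bias bound of Bartlett et al. (2020). Under covariate shift, Mallinar et al. (2024) treat commuting covariances and independent training coordinates. Tang et al. (2024) allow any target covariance, provided that the training design is centered, is sub-Gaussian after whitening, and has a well-conditioned tail Gram matrix. These are the closest general bounds. Under fixed overlap they already suggest that the deviation term is avoidable, because $\Sigma$ and $\Sigma_a$ are then comparable. However, a selected group is in general uncentered and has dependent coordinates, and its whitened sub-Gaussian constant can diverge as $\pi_a\to0$. We make distributional assumptions only on the population.

Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) give dimension-free risk formulas when the training and test laws agree. Our formula has the equivalent-ridge form familiar from their work. Kolossov et al. (2023) and Dohmatob et al. (2025) analyze selection by a linear score in proportional asymptotics.

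Extrapolation from a set of positive mass by anti-concentration comes from truncated statistics (Daskalakis et al., 2018), where a variance loss quadratic in that mass is familiar. Cai et al. (2025) use such extrapolation for average effects without overlap. Kim (2026) studies regularized kernel estimators of the CATE under an operator form of overlap. Our additive bound rests on the fact that the quadratic loss can occur in only one direction, and that all but $O(\log(e/\pi_a))$ directions lose only a constant. Other borrowed techniques are credited where they are used.

**Notation.** Let $\mathbb H$ be a separable Hilbert space with inner product $u^\top v$. For an operator $M$, we write $\|M\|$, $\|M\|_F$ and $M^\dagger$ for its operator norm, Hilbert–Schmidt norm and pseudoinverse. If $M\succeq0$, then $\mu_j(M)$ is its $j$-th largest eigenvalue and $\|u\|_M^2=u^\top Mu$. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

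## 2 Setting: Linear Potential Outcomes and Prediction Risk

### 2.1 Model

We observe $n$ independent copies $(x_i,d_i,y_i)$ of $(x,d,y_d)$. Here $x\in\mathbb H$, $d\in\{0,1\}$, and the potential outcomes are
$$y_a=x^\top\theta_a^*+\varepsilon_a,\qquad a\in\{0,1\}.$$
The CATE is $x^\top\theta^*$ with $\theta^*=\theta_1^*-\theta_0^*$.

Let $P$ be the law of $x$, and let $\Sigma=\mathbb E[xx^\top]=\sum_j\lambda_jv_jv_j^\top$ have finite trace. We take $\lambda_1\ge\lambda_2\ge\dots>0$, with $(v_j)$ an orthonormal basis and $n<\dim\mathbb H\le\infty$. The propensity score is $p(a|x)=\mathbb P(d=a\mid x)$. We put
$$\pi_a=\mathbb P(d=a)\in(0,1),\qquad n_a=n\pi_a,\qquad L_a=\log(e/\pi_a),\qquad \Sigma_a=\mathbb E[p(a|x)xx^\top].$$

### 2.2 Excess Risk

The excess risk of $\theta$ for predicting $y_1-y_0$ is $R(\theta)=\|\theta-\theta^*\|_\Sigma^2$. For an estimator $\hat\theta$, its average over the noise is
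$$\bar R(\hat\theta)=\mathbb E[R(\hat\theta)\mid (x_i,d_i)_{i\le n}].$$

### 2.3 Assumptions

The following assumptions are in force throughout.

**Assumption 2.1 (Covariates and noise).** The variables $z_j=v_j^\top x/\sqrt{\lambda_j}$ are independent, and $\mathbb Ee^{tz_j}\le e^{\sigma_x^2t^2/2}$ for all $t\in\mathbb R$. The noise satisfies $\mathbb E[e^{t\varepsilon_a}|x]\le e^{\sigma_y^2t^2/2}$ for all $t$, and $\mathbb E[\varepsilon_a^2|x]\ge\sigma^2>0$.

This is the design of Bartlett et al. (2020). Kato and Imaizumi do not list independence of the coordinates, but their proof uses it, and some such condition is needed. Indeed, multiply a Gaussian $x$ by an independent scalar that equals $\epsilon$ or $\sqrt{2-\epsilon^2}$ with equal probability. This preserves $\Sigma$ and sub-Gaussianity, but it multiplies about half of the columns of the pseudoinverse of the design by $1/\epsilon$.

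**Assumption 2.2 (Unconfoundedness).** The pair $(y_0,y_1)$ is independent of $d$ given $x$.

**Assumption 2.3 (Density or overlap).** One of the following holds.

- **(D)** Each $z_j$ has a density bounded by $K$. The propensity score is arbitrary.
- **(O)** For some $\varphi>0$, we have $\varphi\le p(1|x)\le1-\varphi$ for all $x$.

Case (D), which includes every Gaussian design, is our main interest. Case (O) is the setting of Kato and Imaizumi. The assumption cannot simply be dropped: if $z_1,z_2$ are random signs and $d=\mathbb 1\{z_1=z_2\}$, then $\theta^*$ is not identified.

## 3 Interpolating Predictors

### 3.1 The T-learner

Let $X_a$ have the rows $x_i^\top$ with $d_i=a$, and let $\boldsymbol y_a$ and $\boldsymbol\varepsilon_a$ be the corresponding responses and noises. The T-learner is
$$\hat\theta^{\rm T}=X_1^\dagger\boldsymbol y_1-X_0^\dagger\boldsymbol y_0 .$$
We write $\Pi_a=I-X_a^\dagger X_a$ for the projection onto the kernel of $X_a$.

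### 3.2 The IPW-learner

Let $X$ contain all $n$ rows. When the propensity score is known, set $\hat y_i=(2d_i-1)y_i/p(d_i|x_i)$ and $\hat\theta^{\rm IPW}=X^\dagger\hat{\boldsymbol y}$.

## 4 Risk Bounds and Benign Overfitting in the T-learner

### 4.1 Effective Ranks

**Definition 4.1 (Bartlett et al., 2020).** For $0\le k<\dim\mathbb H$, let
$$\rho_k=\sum_{j>k}\lambda_j,\qquad r_k=\frac{\rho_k}{\lambda_{k+1}},\qquad R_k=\frac{\rho_k^2}{\sum_{j>k}\lambda_j^2}.$$

Note that $R_k\ge r_k$. With the constant $b$ of Theorem 4.3, define for $t>0$
$$k(t)=\min\{k:r_k\ge bt\},\qquad \mathcal V(t)=\frac{k(t)}t+\frac t{R_{k(t)}},\qquad \mathcal T(t)=\rho_{k(t)}.$$
All three are infinite if no such $k$ exists. The quantity $\mathcal V(t)$ is the variance rate of ordinary regression with $t$ observations. To describe the bias, put $\theta_{a,j}=v_j^\top\theta_a^*$ and
$$\gamma_a=\frac{\mathcal T(n_a)}{n\pi_a^3},\qquad 
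\mathcal B_a=\min\Big\{\gamma_a\|\theta_a^*\|^2,\ \ \gamma_a^2\sum_{j\le k(n_a)}\frac{\theta_{a,j}^2}{\lambda_j}+\frac{L_a}{\pi_a^2}\sum_{j>k(n_a)}\lambda_j\theta_{a,j}^2\Big\}.$$

### 4.2 Upper and Lower Bounds

**Lemma 4.2 (Decomposition).** We have $\hat\theta^{\rm T}-\theta^*=\Pi_0\theta_0^*-\Pi_1\theta_1^*+X_1^\dagger\boldsymbol\varepsilon_1-X_0^\dagger\boldsymbol\varepsilon_0$ and
$$\bar R(\hat\theta^{\rm T})=\|\Pi_1\theta_1^*-\Pi_0\theta_0^*\|_\Sigma^2+\sum_a\sum_{i:d_i=a}\mathbb E[\varepsilon_{a,i}^2|x_i]\,\|X_a^\dagger e_i\|_\Sigma^2,$$
where $e_i$ is the coordinate vector of unit $i$.

*Proof.* Substitute $\boldsymbol y_a=X_a\theta_a^*+\boldsymbol\varepsilon_a$. Given $(x_i,d_i)_{i\le n}$, the observed noises are independent and centered. ∎

**Theorem 4.3 (Risk under arbitrary selection).** There are $b,C>1$, depending only on $(\sigma_x,K)$ in case (D) and on $(\sigma_x,\varphi)$ in case (O), with the following property. Suppose that $n_a\ge CL_a$ for both $a$, and put $\delta_n=C\sum_ae^{-n_a/C}$.

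(i) If $k(n_a)\le n_a/C$ for both $a$, then for any $\delta\in(0,1)$, with probability at least $1-\delta-\delta_n$,
$$R(\hat\theta^{\rm T})\le C\sum_{a}\left[\mathcal B_a+\sigma_y^2\log\frac e\delta\left(\mathcal V(n_a)+\frac{\min\{1,\,n_a\mathcal V(n_a)\}}{n\pi_a^3}\right)\right].$$
With probability at least $1-\delta_n$, the same bound without $\log(e/\delta)$ holds for $\bar R(\hat\theta^{\rm T})$. In all terms, $k(n_a)$ may be replaced by any $k\le n_a/C$ with $r_k\ge bn_a$.

(ii) For every $\Sigma$, with probability at least $1-\delta_n$,
$$\bar R(\hat\theta^{\rm T})\ge\frac{\sigma^2}C\sum_a\pi_a^5\min\{1,\mathcal V(n_a)\}.$$
If $d$ is independent of $x$, the factors $\pi_a^5$ can be omitted.

In case (D), the propensity score enters only through its mean. For fixed proportions, the two parts determine the variance up to constants under every assignment rule.

#### 4.2.1 Comparison with Kato and Imaizumi (2022)

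In case (O), take $k=k(n)$ and suppose that $k(n)/n$ is below a small constant. Part (i) gives
$$R(\hat\theta^{\rm T})\le C\big(\|\theta_0^*\|^2+\|\theta_1^*\|^2\big)\|\Sigma\|\frac{r_0}n+C\sigma_y^2\log(e/\delta)\,\mathcal V(n).$$
Compared with their Theorem 4.3, the terms $\min_\zeta\|\Sigma-\zeta\Sigma_a\|\|\theta_a^*\|^2$ and $\|\theta_a^*\|\sqrt{\mathcal V(n)}$ are gone, and $\sqrt{r_0/n}$ improves to $r_0/n$. Their coherent covariance assumption is therefore unnecessary, and the inconsistency that they infer from their upper bound does not occur.

For fixed proportions, the second entry of $\mathcal B_a$ is the bias bound of Tsigler and Bartlett (2023) for unselected data. In case (D) it holds without overlap.

### 4.3 A Necessary and Sufficient Condition for Benign Overfitting

We next show that the power $\pi_a^3$ is correct. For Gaussian $x$, the *slab rule* $(a,j)$ sets $d=a$ exactly when $|z_j|\le t$, where $\mathbb P(|z_j|\le t)=\pi_a$.

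**Theorem 4.4 (Unfavorable assignments).** Let $x$ be Gaussian, and let the noises be $N(0,\sigma^2)$ and independent of $x$. The following hold with a universal constant $C$.

(i) Suppose that $n_a\ge CL_a$ and $k(n_a)\le n_a/C$. Under the slab rule $(a,j)$, with $\theta_a^*=Bv_j$ and $\theta_{1-a}^*=0$, with probability at least $1-Ce^{-n_a/C}$,
$$\bar R(\hat\theta^{\rm T})\ge\frac1C\left[\frac{B^2\lambda_j\gamma_a^2}{(\lambda_j+\gamma_a)^2}+\frac{\sigma^2}{n\pi_a^3}\cdot\frac{\lambda_j^2}{(\lambda_j+\gamma_a)^2}\right].$$

(ii) Under the slab rule $(a,1)$, let $\hat\theta$ be any estimator, which may use $\Sigma$ and the rule. There are parameters with $\|\theta_0^*\|,\|\theta_1^*\|\le1$ for which
$$\mathbb P\Big(R(\hat\theta)\ge C^{-1}\min\{\lambda_1,\ \sigma^2/(n\pi_a^3)\}\Big)\ge1/4 .$$

For example, let $\lambda_1=\sigma=1$, let $\operatorname{tr}\Sigma$ be bounded, and let the parameters range over the unit ball. By Theorems 4.3 and 4.4, the risk of the T-learner under the worst assignment rule with given proportions has the order
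$$\sum_a\Big\{\mathcal V(n_a)+\frac1{n\pi_a^3}\Big\}$$
whenever this quantity is small. No logarithmic factor is lost. The next result also covers growing traces.

**Theorem 4.5 (Benign overfitting in the T-learner).** In the Gaussian model of Theorem 4.4, fix $\lambda_1$ and $\sigma$, and let $\Sigma$ and $\pi_1$ otherwise depend on $n$. The following are equivalent.

(a) $R(\hat\theta^{\rm T})\to0$ in probability for every sequence of propensity scores with these proportions and every sequence of parameters in the unit ball.

(b) For both $a$,
$$\mathcal V(n_a)\to0\qquad\text{and}\qquad\frac{1+\mathcal T(n_a)}{n\pi_a^3}\to0.$$

If $\Sigma$ is fixed and $\mathcal V(t)\to0$ as $t\to\infty$, condition (b) reads $\min_an_a\gg n^{2/3}$. By Theorem 4.4(ii), the T-learner is then consistent under all rules whenever any estimator is.

### 4.4 Exact Risk under Randomization and Sample Selection

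We now consider sequences of problems in which the constants in Assumptions 2.1 and 2.3 are fixed. Put $\gamma=\mathcal T(n)/n$ and
$$\Delta_a=\gamma(\Sigma_a+\gamma I)^{-1}\theta_a^*,\qquad w_a=\frac1n\operatorname{tr}\big[\Sigma\Sigma_a(\Sigma_a+\gamma I)^{-2}\big],\qquad W(s)=\frac1n\sum_j\frac{s\lambda_j^2}{(s\lambda_j+\gamma)^2}.$$
In a randomized trial, $\Sigma_a=\pi_a\Sigma$ and $w_a=W(\pi_a)$.

**Theorem 4.6 (Exact risk).** Suppose that $\pi_0,\pi_1$ are bounded away from zero, that $\mathbb E[\varepsilon_a^2|x]=\sigma_a^2$ is constant, and that $\mathcal V(n)\to0$. Then
$$\bar R(\hat\theta^{\rm T})=\|\Delta_1-\Delta_0\|_\Sigma^2+(1+o_{\mathbb P}(1))\sum_a\sigma_a^2w_a+o_{\mathbb P}(1)\sum_a\|\Delta_a\|_\Sigma^2 .$$
Moreover, $\|\Delta_a\|_\Sigma^2=O(\gamma\|\theta_a^*\|^2)$, $W(\pi_a)\asymp\mathcal V(n)$, and
$$\big|\sqrt{w_a}-\sqrt{W(\pi_a)}\big|=O(n^{-1/2}).$$
If also $n\mathcal V(n)\to\infty$, then $w_a/W(\pi_a)\to1$, and $R(\hat\theta^{\rm T})/\bar R(\hat\theta^{\rm T})\to1$ in probability.

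Thus selection has no first-order effect on the variance once the effective dimension $n\mathcal V(n)$ diverges. This divergence is automatic for a fixed $\Sigma$, since $k(n)\to\infty$. For the main example of Bartlett et al. and of Kato and Imaizumi, even the proportions drop out.

**Corollary 4.7.** Fix a population with $\lambda_j=j^{-1}\log^{-\beta}(j+1)$, $\beta>1$, and constant noise variances $\sigma_a^2$. In case (D), for every propensity score with $0<\pi_1<1$ and all $\theta_0^*,\theta_1^*\in\mathbb H$,
$$(\log n)\,R(\hat\theta^{\rm T})\to(\beta-1)(\sigma_0^2+\sigma_1^2)\quad\text{in probability}.$$
The same holds in case (O).

## 5 Risk Comparison with the IPW-learner

**Theorem 5.1.** Assume (O), the conditions of Theorem 4.6, and $n\mathcal V(n)\to\infty$. Then
$$\bar R(\hat\theta^{\rm IPW})\ge(1-o_{\mathbb P}(1))\,W(1)\sum_a\sigma_a^2\,\mathbb E\Big[\frac1{p(a|x)}\Big].$$
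If also $\gamma\|\theta_a^*\|^2=o(\mathcal V(n))$ for both $a$, as is the case for a fixed population, then
$$\bar R(\hat\theta^{\rm T})\le(1+o_{\mathbb P}(1))\,\bar R(\hat\theta^{\rm IPW}).$$
In the setting of Corollary 4.7 with $\sigma_0=\sigma_1$, the factor $1+o_{\mathbb P}(1)$ can be replaced by $1/2+o_{\mathbb P}(1)$.

In this regime, the ordering proposed by Kato and Imaizumi is reversed, although only the IPW-learner is given the propensity score.

## 6 Discussion

### 6.1 Assignments That Depend on the Whole Sample

Ranking and matching make each assignment depend on the covariates of other units. For fixed proportions, the upper bound extends to all such schemes at once.

**Proposition 6.1.** Assume (D) and fix $\pi_*\in(0,1)$. There is $C=C(\sigma_x,K,\pi_*)$ such that the following holds if $n\ge C$ and $k(n)\le n/C$. With probability at least $1-Ce^{-n/C}$, every submatrix $X_{\mathcal I}$ of $X$ with at least $\pi_*n$ rows satisfies
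$$\|\Sigma^{1/2}(I-X_{\mathcal I}^\dagger X_{\mathcal I})\|^2\le C\,\mathcal T(n)/n,\qquad \|\Sigma^{1/2}X_{\mathcal I}^\dagger\|_F^2\le C\,\mathcal V(n).$$

These two quantities control the bias and variance for any assignment that is independent of the noises given $X$.

### 6.2 Scope of the Results

Without overlap, the T-learner extrapolates, so correct specification of the linear model is essential. The exact formula requires non-vanishing proportions, and the sharpness results for vanishing proportions concern Gaussian data. We do not claim that the exponent $5$ in Theorem 4.3(ii) is optimal. Finally, $\Delta_1-\Delta_0$ can be nonzero when the CATE is zero. This is the regularization bias discussed by Künzel et al. (2019), and it can dominate when the baseline outcomes are large.

## 7 Conclusion

For continuous covariates and groups of comparable size, the interpolating T-learner overfits benignly under the spectral conditions of ordinary regression, whatever the assignment rule. When one group is rare, the worst-case cost of selection is governed by $n\pi_a^3$.

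## Appendix A. Auxiliary Results

In the appendices, $C$ and $c$ are large and small positive constants that may change from line to line. Unless stated otherwise, they have the dependence allowed in Theorem 4.3.

**Proposition A.1 (Rudelson and Vershynin, 2015, Theorem 1.1).** Let a random vector in $\mathbb R^N$ have independent coordinates with densities at most $K$. Its orthogonal projection onto any $\nu$-dimensional subspace has density at most $(CK)^\nu$, with $C$ universal.

Hence, in case (D), if $u_1,\dots,u_\nu$ are orthonormal for the inner product $u^\top\Sigma u'$, then
$$P\big(\max_l|x^\top u_l|<\epsilon\big)\le(C_1\epsilon)^\nu\tag{1}$$
with $C_1=C_1(K)$. In infinite dimension, apply the proposition to the contribution of $z_1,\dots,z_N$, whose covariance tends to $I_\nu$. Adding the independent remainder cannot increase the maximum of the density.

**Proposition A.2 (Bobkov and Chistyakov, 2014, Theorem 1).** Let $\mathsf M(Y)$ be the essential supremum of the density of $Y$. For independent random vectors $Y_i$ in $\mathbb R^\nu$,
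$$\mathsf M\Big(\sum_iY_i\Big)^{-2/\nu}\ge e^{-1}\sum_i\mathsf M(Y_i)^{-2/\nu}.$$

We also use three standard facts (Vershynin, 2018, Sections 2.8, 4.4 and 8.3).

- *Bernstein's inequality.* Let $\xi_j$ be independent and centered with bounded sub-exponential norms, and let $a_j\ge0$ be summable. With probability at least $1-2e^{-t}$, we have $|\sum a_j\xi_j|\le C\big((t\sum a_j^2)^{1/2}+t\max a_j\big)$.
- *Nets.* There is a set of at most $9^m$ unit vectors of $\mathbb R^m$ over which $\|A\|\le2\max_u|u^\top Au|$ for all symmetric $A$.
- *VC classes.* On any $m$ points, the Rademacher average of a class of sets of VC dimension $\nu$ is at most $C\sqrt{\nu/m}$.

## Appendix B. Lemmas for a Single Treatment Group

Given the assignments, the rows of $X_a$ are i.i.d. with density $p(a|x)/\pi_a$ relative to $P$. We therefore consider $m$ independent rows from a law $Q$ such that
$$dQ/dP\le1/\pi,\qquad \pi\in(0,1],\qquad L=\log(e/\pi),\qquad m\ge C_0L,$$
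where $C_0$ is a sufficiently large constant. In case (O) we also have $\pi\ge\varphi$ and $dQ/dP\ge\varphi$. Note that $1\le L\le1/\pi$.

In this appendix, $X$ is the matrix of these rows. We put $G=XX^\top$, $\Pi=I-X^\dagger X$ and $\boldsymbol z_j=Xv_j/\sqrt{\lambda_j}\in\mathbb R^m$. "With high probability" means with probability at least $1-Ce^{-cm}$.

**Lemma B.1.** Let $\xi_j(x)$ be independent and $\sigma_x^2$-sub-Gaussian under $P$. For summable $a_j\ge0$, put $f=\sum a_j\xi_j^2$ and $\tau=2\sigma_x^2\sum a_j+4\sigma_x^2L\max a_j$. Then $\mathbb E_Qf\le\tau$, and $\sum_{i\le m}f(x_i)\le m\tau$ with probability at least $1-e^{-m}$.

*Proof.* For $0\le t\le1/(4\sigma_x^2)$, we have $\mathbb E_Pe^{t\xi_j^2}\le(1-2t\sigma_x^2)^{-1/2}\le e^{2t\sigma_x^2}$. With $s=1/(4\sigma_x^2\max a_j)$, this gives $\mathbb E_Qe^{sf}\le\pi^{-1}e^{2s\sigma_x^2\sum a_j}=e^{s\tau-1}$. Apply Jensen's and Markov's inequalities. ∎

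### B.1 The Tail Gram Matrix

For an index set $J$, put $A_J=\sum_{j\in J}\lambda_j\boldsymbol z_j\boldsymbol z_j^\top$, $\rho_J=\sum_{j\in J}\lambda_j$ and $r_J=\rho_J/\max_{j\in J}\lambda_j$.

**Lemma B.2.** Each of the following holds with probability at least $1-2e^{-m}$.

(i) $\|A_J/\rho_J-I\|\le C\big(\sqrt{mL/r_J}+mL/r_J\big)$.

(ii) $A_J\succeq c\rho_JI$, provided that $r_J\ge b_0m$ for a suitable constant $b_0\ge2$.

The point of (ii) is that, in case (D), it needs no factor $L$.

*Proof.* (i) Under $P^m$ and for a unit vector $u$, apply Bernstein's inequality to $\sum_J\lambda_j((u^\top\boldsymbol z_j)^2-1)$ with $t=m(L+\log9)$. Take a union bound over the net and use $Q^m\le\pi^{-m}P^m$.

(ii) In case (O), $L$ is bounded, so (i) suffices. In case (D), take $b_0=2$.

*Step 1: a fixed direction.* Fix a unit vector $u\in\mathbb R^m$ and put $\zeta_j=u^\top\boldsymbol z_j$. For $J'\subset J$ with $|J'|=2m$, the vector $(z_j)_{j\in J'}$ has density at most $\pi^{-1}K^{2m}$ under $Q$. By Proposition A.2, $\zeta_{J'}=(\zeta_j)_{j\in J'}$ has density at most $e^m\pi^{-1}K^{2m}\le(eK)^{2m}$. Hence
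$$\mathbb Ee^{-s\|\zeta_{J'}\|^2}\le(C/s)^m\qquad(s>0).$$

Now draw $J'$ independently by systematic sampling (Madow, 1949). Partition $[0,2m)$ into consecutive half-open intervals of lengths $2m\lambda_j/\rho_J\le1$. Select the intervals that contain one of $U,U+1,\dots,U+2m-1$, where $U$ is uniform on $[0,1)$. Then $|J'|=2m$ and $\mathbb E_{J'}\|\zeta_{J'}\|^2=2m\,u^\top A_Ju/\rho_J$. Jensen's inequality gives $\mathbb E\exp(-2ms\,u^\top A_Ju/\rho_J)\le(C/s)^m$. Taking $s=1/(2t)$, we obtain
$$\mathbb P(u^\top A_Ju\le t\rho_J)\le(Ct)^m\qquad(t>0).\tag{2}$$

*Step 2: all directions.* We use random rounding, as in Livshyts (2018). By Lemma B.1, $\operatorname{tr}A_J\le C_2m\rho_J$ with probability at least $1-e^{-m}$. Work on this event, and fix $h\in(0,1/2]$. Suppose that a unit vector $u$ has $u^\top A_Ju\le C_2h^2\rho_J$.

Round the coordinates of $u$, independently and without bias, to adjacent multiples of $h/\sqrt m$. The result $u'$ satisfies $1/2\le\|u'\|\le3/2$ and
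$$\mathbb E\|u'-u\|_{A_J}^2\le (h^2/m)\operatorname{tr}A_J\le C_2h^2\rho_J.$$
So some lattice point in this shell has $u'^\top A_Ju'\le4C_2h^2\rho_J\le16C_2h^2\rho_J\|u'\|^2$. By comparison of volumes, the shell contains at most $(C/h)^m$ lattice points. By (2), such a point exists with probability at most $(C/h)^m(Ch^2)^m$. This is at most $e^{-m}$ when $h$ is a small constant. ∎

### B.2 Selection Compresses Few Directions

Put $\nu_j=\lfloor j/2\rfloor+1$.

**Lemma B.3.** There are constants $\alpha,c>0$ and closed subspaces $E_j\subset\mathbb H$, $j\ge1$, of codimension at most $j-1$, such that
$$Q\big(|x^\top u|\ge c\,\pi^{1/\nu_j}\|u\|_\Sigma\big)\ge\alpha\qquad\text{for all }u\in E_j.$$

*Proof.* In case (O), the Paley–Zygmund inequality gives $P(|x^\top u|\ge\|u\|_\Sigma/2)\ge c$. Since $Q\ge\varphi P$, we can take $E_j=\mathbb H$.

In case (D), put $\alpha=1/4$ and $\epsilon=\pi^{1/\nu_j}/(16C_1)$. Call $u$ *bad* if $\|u\|_\Sigma=1$ and $Q(|x^\top u|\ge\epsilon)<1/4$. Suppose that $u_1,\dots,u_j$ are bad and $\Sigma$-orthogonal. By Markov's inequality, with $Q$-probability at least $1/2$, fewer than $j/2$ of the values $|x^\top u_l|$ reach $\epsilon$. In that case at least $\nu_j$ of them are below $\epsilon$. By (1) and $2^j\le4^{\nu_j}$, the latter event has $Q$-probability at most
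$$\pi^{-1}2^j(C_1\epsilon)^{\nu_j}\le4^{-\nu_j}<1/2,$$
a contradiction. A maximal $\Sigma$-orthogonal family of bad vectors thus has at most $j-1$ members. Let $E_j$ be its $\Sigma$-orthogonal complement. ∎

In particular, $E_1=\mathbb H$. We have $\pi^{-2/\nu_j}\le\pi^{-1}$ for $j\ge2$, and $\pi^{-2/\nu_j}\le e^2$ for $j\ge2L$. Since $L\le1/\pi$, it follows that
$$\sum_{j\le k}\pi^{-2/\nu_j}\le e^2k+3\pi^{-2}\min\{1,k\}.\tag{3}$$

The next lemma transfers Lemma B.3 to the sample. It adapts the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma B.4.** Fix $\alpha\in(0,1)$. There is $c_\alpha>0$ with the following property. Let $F\subset\mathbb H$ be a subspace with $\dim F+1\le c_\alpha m$, write $u^\perp$ for the component of $u$ orthogonal to $F$, and suppose that $\mathbb E_Q\|x^\perp\|^2\le\tau$ for some $\tau>0$. With probability at least $1-e^{-c_\alpha m}$,
$$\|Xu\|^2+\tau\|u^\perp\|^2\ge c_\alpha mt^2$$
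simultaneously for all $u\in\mathbb H$ and $t>0$ such that $Q(|x^\top u|\ge t)\ge\alpha$.

*Proof.* By homogeneity, take $t=1$. Let
$$\psi(s)=2\int_{1/2}^1\mathbb 1\{|s|>r\}\,dr .$$
This function is $2$-Lipschitz, and $\mathbb 1\{|s|\ge1\}\le\psi(s)\le\min\{1,s^2\}$. For a small $\eta>0$, suppose that $\dim F+1\le\eta m$, and put
$$\mathcal U=\{u:\tau\|u^\perp\|^2\le\eta^2m\},\qquad Z=\sup_{u\in\mathcal U}\Big\{\mathbb E_Q\psi(x^\top u)-\frac1m\sum_i\psi(x_i^\top u)\Big\}.$$

Condition on the sample, and let $X^\perp$ have rows $x_i^\perp$. Let $\mathcal W\subset\mathbb R^m$ be spanned by $XF$ and the top $\lfloor\eta m\rfloor$ left singular vectors of $X^\perp$. The next squared singular value is at most $\|X^\perp\|_F^2/(\eta m)$. Therefore
$$\sup_{u\in\mathcal U}\operatorname{dist}(Xu,\mathcal W)^2\le\eta\|X^\perp\|_F^2/\tau,$$
and the right side has mean at most $\eta m$. Replacing each $Xu$ by its projection onto $\mathcal W$ thus changes the expected Rademacher average of the class $\{\psi(x^\top u):u\in\mathcal U\}$ by at most $2\sqrt\eta$.

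For each $r$, the sets $\{i:|w_i|>r\}$, $w\in\mathcal W$, have VC dimension at most $C(\dim\mathcal W+1)\le2C\eta m$. Integrating over $r$ bounds the Rademacher average after the replacement by $C\sqrt\eta$. By symmetrization, $\mathbb EZ\le C\sqrt\eta\le\alpha/4$ for a suitable $\eta=\eta(\alpha)$. The bounded differences inequality gives $Z\le\alpha/2$ with probability at least $1-e^{-\alpha^2m/8}$.

On this event, every $u\in\mathcal U$ with $Q(|x^\top u|\ge1)\ge\alpha$ satisfies $\|Xu\|^2\ge\sum_i\psi(x_i^\top u)\ge\alpha m/2$. Every $u\notin\mathcal U$ satisfies $\tau\|u^\perp\|^2>\eta^2m$. ∎

### B.3 Upper Bounds on the Bias and Variance

**Lemma B.5.** Let $k\le m/C_0$ and $r_k\ge b_0m$, and put $V=k/m+m/R_k$. With high probability, $G\succeq c\rho_kI$ and
$$\|\Sigma^{1/2}\Pi\Sigma^{1/2}\|\le\frac{C\rho_k}{m\pi^2},\qquad\|\Sigma^{1/2}X^\dagger\|^2\le\frac C{m\pi^2},\tag{4}$$
$$\|\Sigma^{1/2}X^\dagger\|_F^2\le C\Big(V+\frac{\min\{1,mV\}}{m\pi^2}\Big).\tag{5}$$

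*Proof.* The bound on $G$ follows from Lemma B.2(ii) with $J=\{j>k\}$.

Put $M=X^\top X+\rho_kI$ and $N=\Sigma^{1/2}M^{-1}\Sigma^{1/2}$. Apply Lemma B.4 with $F=\operatorname{span}(v_1,\dots,v_k)$. Since $L\lambda_{k+1}\le\rho_k$, Lemma B.1 allows $\tau=C\rho_k$. Together with Lemma B.3, this gives
$$u^\top Mu\ge cm\pi^{2/\nu_j}\|u\|_\Sigma^2\qquad\text{for all }j\text{ and all }u\in E_j.$$
The operators $N$ and $M^{-1/2}\Sigma M^{-1/2}$ have the same nonzero eigenvalues. By the Courant–Fischer theorem,
$$\mu_j(N)\le C\pi^{-2/\nu_j}/m.$$
We have $\Pi\preceq\rho_kM^{-1}$. Since the nonzero eigenvalues of $X^\top X$ are at least $c\rho_k$, we also have $X^\dagger X^{\dagger\top}\preceq CM^{-1}$. The case $j=1$ now gives (4).

For (5), split $\|\Sigma^{1/2}X^\dagger\|_F^2=\sum_j\lambda_j\|X^{\dagger\top}v_j\|^2$ at $k$. By Ky Fan's inequality and (3), the terms with $j\le k$ sum to at most
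$$C\sum_{j\le k}v_j^\top Nv_j\le C\sum_{j\le k}\mu_j(N)\le\frac Cm\big(k+\pi^{-2}\min\{1,k\}\big).$$
Since $X^{\dagger\top}v_j=\sqrt{\lambda_j}\,G^{-1}\boldsymbol z_j$, Lemma B.1 bounds the remaining terms by
$$\frac C{\rho_k^2}\sum_{j>k}\lambda_j^2\|\boldsymbol z_j\|^2\le C\Big(\frac m{R_k}+\frac{Lm}{r_k^2}\Big).$$
Finally, $m/r_k^2\le\min\{1/m,\,m/R_k\}$ and $L\le\pi^{-2}$. ∎

### B.4 Lower Bound on the Variance

Let $q_j=v_j^\top X^\dagger Xv_j\in[0,1]$. The Cauchy–Schwarz inequality gives $q_j\le\|X^{\dagger\top}v_j\|\|Xv_j\|$, and $v_j^\top\Pi v_j=1-q_j$. Hence, with $0/0=0$,
$$\|\Sigma^{1/2}X^\dagger\|_F^2\ge\sum_j\frac{q_j^2}{\|\boldsymbol z_j\|^2},\qquad\|\Pi v_j\|_\Sigma^2\ge\lambda_j(1-q_j)^2.\tag{6}$$

**Lemma B.6.** Let $\ell\le m/C_0$ with $\ell<\dim\mathbb H$, and put $\bar\rho=\rho_\ell+L\lambda_{\ell+1}$. For each $j$, with high probability,
$$q_j\ge c\min\{1,\ m\pi^2\lambda_j/\bar\rho\}.\tag{7}$$
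Moreover, with high probability,
$$\|\Sigma^{1/2}X^\dagger\|_F^2\ge\frac{c\pi^5}m\sum_j\min\{1,\ m\lambda_j/\bar\rho\}^2.\tag{8}$$

*Proof.* Apply Lemma B.4 with $F=\operatorname{span}(v_1,\dots,v_\ell,v_j)$ and $\tau=C\bar\rho$. The vector $u=\Pi v_j$ satisfies $Xu=0$ and $\|u^\perp\|^2\le\|u-v_j\|^2=q_j$. Lemma B.3 for $E_1$, together with (6), gives
$$\bar\rho\,q_j\ge cm\pi^2\lambda_j(1-q_j)^2.$$
Considering the cases $q_j\ge1/2$ and $q_j<1/2$ proves (7).

By Lemma B.1, $\|\boldsymbol z_j\|^2\le CmL\le Cm/\pi$ with high probability. So the $j$-th term of the sum in (6) is at least $t_j=c\pi^5m^{-1}\min\{1,m\lambda_j/\bar\rho\}^2$, except on an event of probability at most $Ce^{-cm}$. As in Lemma 9 of Bartlett et al. (2020), apply Markov's inequality to the sum of the $t_j$ over the indices that fail. With high probability this sum is at most $\frac12\sum_jt_j$, which proves (8). ∎

## Appendix C. Proof of Theorem 4.3

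Set $b=4b_0$. By Chernoff's bound, the size $m$ of group $a$ lies in $[n_a/2,2n_a]$ with probability at least $1-2e^{-n_a/8}$. Condition on assignments for which this holds in both groups. Appendix B then applies to group $a$ with $\pi=\pi_a$.

**Part (i).** For any admissible $k$ we have $r_k\ge2b_0m$, so Lemma B.5 applies. By (4),
$$\|\Pi_a\theta_a^*\|_\Sigma^2\le\|\Sigma^{1/2}\Pi_a\Sigma^{1/2}\|\,\|\theta_a^*\|^2\le C\gamma_a\|\theta_a^*\|^2.$$
Alternatively, split $\theta_a^*=\theta_\le+\theta_>$ at the index $k$. Lemma B.1 gives $\|X_a\theta_>\|^2\le CmL_a\|\theta_>\|_\Sigma^2$ with high probability. Then (4) yields
$$\|\Pi_a\theta_\le\|_\Sigma^2\le C\gamma_a^2\sum_{j\le k}\frac{\theta_{a,j}^2}{\lambda_j},\qquad
\|\Pi_a\theta_>\|_\Sigma\le\|\theta_>\|_\Sigma+\|\Sigma^{1/2}X_a^\dagger\|\|X_a\theta_>\|\le\frac{C\sqrt{L_a}}{\pi_a}\|\theta_>\|_\Sigma .$$
Thus $\|\Pi_a\theta_a^*\|_\Sigma^2\le C\mathcal B_a$. The bound on $\bar R$ follows from (5) and Lemma 4.2.

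Put $D=\Sigma^{1/2}X_a^\dagger$. By the singular value decomposition, $Y=\|D\boldsymbol\varepsilon_a\|^2/\|D\|_F^2$ is a convex combination of squares of conditionally $\sigma_y^2$-sub-Gaussian variables. Jensen's inequality gives $\mathbb E\exp(Y/(4\sigma_y^2))\le\sqrt2$. Hence $Y\le C\sigma_y^2\log(e/\delta)$ with probability at least $1-\delta/2$. This proves the bound on $R$.

**Part (ii).** Use (8) with $\ell=\min\{k(n_a),\lfloor m/C_0\rfloor\}$. If $\ell\ge1$, then $r_{\ell-1}<bn_a$, so $\bar\rho\le(bn_a+L_a)\lambda_\ell\le Cm\lambda_\ell$. Each of the first $\ell$ terms of the sum in (8) is therefore at least $c$.

If $\ell<k(n_a)$, these terms sum to at least $cm$. If $\ell=k(n_a)$, then $m\lambda_{\ell+1}\le\bar\rho\le2\rho_\ell$, and the terms with $j>\ell$ add at least $m^2/(4R_\ell)$. In both cases,
$$\|\Sigma^{1/2}X_a^\dagger\|_F^2\ge c\pi_a^5\min\{1,\mathcal V(n_a)\},$$
and Lemma 4.2 applies. If $d$ is independent of $x$, then $Q=P$ and we may use Appendix B with $\pi=1$. ∎

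## Appendix D. Proofs of Theorems 4.4 and 4.5

**Proof of Theorem 4.4(i).** Condition on the assignments as in Appendix C, now for group $a$ only, and let $k=k(n_a)$. If $\pi_a\le1/2$, the slab has $t\le2\pi_a$. Using Lemma B.1 when $\pi_a>1/2$, we get in all cases $\|\boldsymbol z_j\|^2\le Cm\pi_a^2$ with high probability.

By (7) with $\ell=k$, we have $q_j\ge c\lambda_j/(\lambda_j+\gamma_a)$. The first inequality in (6) then gives the variance term.

Let $J=\{l>k:l\ne j\}$. Then $\rho_J\ge\rho_k/2$ and $r_J\ge r_k/2\ge b_0m$. By Lemma B.2(ii), $G_{-j}=G-\lambda_j\boldsymbol z_j\boldsymbol z_j^\top\succeq c\rho_kI$ with high probability. The Sherman–Morrison formula gives
$$1-q_j=\frac1{1+\lambda_j\boldsymbol z_j^\top G_{-j}^{-1}\boldsymbol z_j}\ge\frac{c\gamma_a}{\lambda_j+\gamma_a}.$$
The second inequality in (6) gives the bias term. ∎

**Proof of Theorem 4.4(ii).** We use Le Cam's two-point method. Let $\theta_{1-a}^*=0$ and $\theta_a^*=\pm hv_1$. The Kullback–Leibler divergence between the two laws of the sample is
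$$\frac{2nh^2\lambda_1}{\sigma^2}\,\mathbb E\big[z_1^2\mathbb 1\{|z_1|\le t\}\big]\le\frac{16nh^2\lambda_1\pi_a^3}{\sigma^2}.$$
Take $h^2=\min\{1,\sigma^2/(32n\lambda_1\pi_a^3)\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\theta^*$ are at distance $2h\sqrt{\lambda_1}$ in $\|\cdot\|_\Sigma$. So under one of them, $R(\hat\theta)\ge h^2\lambda_1$ with probability at least $1/4$. ∎

**Proof of Theorem 4.5.** Note that $n_a/L_a\ge n\pi_a^3$. Thus (b) implies (a) by Theorem 4.3(i).

Conversely, assume (a), and abbreviate $R=R(\hat\theta^{\rm T})$ and $\bar R=\bar R(\hat\theta^{\rm T})$. Given $(x_i,d_i)_{i\le n}$, $R$ is the squared norm of a Gaussian vector, so its second moment is at most $3\bar R^2$. By the Paley–Zygmund inequality, $R\ge\bar R/2$ with conditional probability at least $1/12$. Hence $\bar R\to0$ in probability for all the sequences in (a).

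Theorem 4.4(ii) forces $n\pi_a^3\to\infty$ for both $a$. Theorem 4.3(ii) for randomized assignment then forces $\mathcal V(n_a)\to0$. Finally, Theorem 4.4(i) with $j=B=1$ forces $\gamma_a\to0$. ∎

## Appendix E. Proofs of Theorem 4.6 and Corollary 4.7

### E.1 Linearization of the Interpolator

Return to the setting of Appendix B, with $\pi$ bounded away from zero. Constants may now depend on this bound. Write
$$S=\mathbb E_Q[xx^\top]=\Sigma^{1/2}\Gamma\Sigma^{1/2},\qquad \Gamma_{jl}=\mathbb E_Q[z_jz_l].$$
Lemma B.3 for $E_1$ and the bound $Q\le P/\pi$ give $cI\preceq\Gamma\preceq CI$. The next lemma makes precise, for a selected sample, the known principle that the tail of the spectrum acts as a ridge penalty (Tsigler and Bartlett, 2023).

**Lemma E.1.** Consider a sequence with $m\to\infty$, $k/m\to0$, $r_k/m\to\infty$ and $m\kappa/\rho_k\to1$. Put $H=\kappa(S+\kappa I)^{-1}$ and $w=m^{-1}\operatorname{tr}[\Sigma S(S+\kappa I)^{-2}]$.

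(i) There is an event $\mathcal E$ of high probability such that, uniformly over deterministic $\theta$,
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\Pi\theta-H\theta\|_\Sigma^2\big]\le o(1)\|H\theta\|_\Sigma^2 .$$

(ii) We have $\sum_i\|X^\dagger e_i-Hx_i/(m\kappa)\|_\Sigma^2=o_{\mathbb P}(w)$ and $\|\Sigma^{1/2}X^\dagger\|_F^2=(1+o_{\mathbb P}(1))w$.

*Proof.* (i) Let $A=A_{\{j>k\}}$. By Lemmas B.2(i) and B.5, there is a deterministic $\eta\to0$ such that, with high probability, (4) holds and $\|A/(m\kappa)-I\|\le\eta$. Call this event $\mathcal E$.

Put $h=H\theta$ and $f=(S-X^\top X/m)h/\kappa$. Since $\theta=h+Sh/\kappa$ and $\Pi X^\top=0$, we have $\Pi\theta=\Pi(h+f)$. Splitting $f=f_\le+f_>$ at the index $k$ gives
$$\Pi\theta-h=\Pi f_\le+f_>-X^\dagger X(h+f_>).\tag{9}$$
Each coordinate of $f$ is a centered sample mean, so
$$\mathbb E(v_j^\top f)^2\le\frac{\lambda_j\mathbb E_Q[z_j^2(x^\top h)^2]}{m\kappa^2}\le\frac{C\lambda_j\|h\|_\Sigma^2}{m\kappa^2}.$$
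On $\mathcal E$, (4) gives $\|\Pi f_\le\|_\Sigma^2\le C\kappa^2\sum_{j\le k}(v_j^\top f)^2/\lambda_j$. The right side has mean at most $C(k/m)\|h\|_\Sigma^2$. Also, $\mathbb E\|f_>\|_\Sigma^2\le C(m/R_k)\|h\|_\Sigma^2$.

For the last term of (9), write
$$X(h+f_>)=\Big(I-\frac A{m\kappa}\Big)Xh+\frac1\kappa X(Sh)_> .$$
We have $\|(Sh)_>\|_\Sigma\le\lambda_{k+1}\|\Gamma\|\|h\|_\Sigma$, and $\mathbb E\|Xu\|^2\le Cm\|u\|_\Sigma^2$ for deterministic $u$. With (4), this gives
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|X^\dagger X(h+f_>)\|_\Sigma^2\big]\le C(\eta^2+m^2/r_k^2)\|h\|_\Sigma^2 .$$
All three coefficients tend to zero.

(ii) Let $\Pi_{-i}$ and $\mathcal E_{-i}$ be the projection and the event for the sample without row $i$. The events $\mathcal E,\mathcal E_{-1},\dots,\mathcal E_{-m}$ hold together with probability tending to one.

On $\mathcal E$, the vector $X^\dagger e_i$ lies in the row space, is orthogonal to all rows other than $x_i$, and has inner product one with $x_i$. This gives the classical leave-one-out identity $X^\dagger e_i=(G^{-1})_{ii}\Pi_{-i}x_i$. With $g_i=m\kappa(G^{-1})_{ii}$, we get
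$$m\kappa X^\dagger e_i-Hx_i=g_i(\Pi_{-i}x_i-Hx_i)+(g_i-1)Hx_i.\tag{10}$$
The matrix $G-A$ is positive semidefinite with rank at most $k$. Hence, on $\mathcal E$, we have $0\le g_i\le1/(1-\eta)$ and $\sum_ig_i\ge(m-k)/(1+\eta)$. It follows that $m^{-1}\sum_i(g_i-1)^4=o(1)$.

Let $s^2=\mathbb E_Q\|Hx\|_\Sigma^2=m\kappa^2w$. Sub-Gaussianity, Minkowski's inequality and $S\succeq c\Sigma$ give
$$\mathbb E_Q\|Hx\|_\Sigma^4\le C\big(\mathbb E_P\|Hx\|_\Sigma^2\big)^2\le Cs^4.$$
Apply (i) to the other $m-1$ rows, conditionally on $x_i$. This shows that the squared $\Sigma$-norms of the first terms on the right of (10) sum to $o_{\mathbb P}(ms^2)$. The Cauchy–Schwarz inequality shows the same for the second terms. This proves the first claim. The second follows because $\sum_i\|Hx_i\|_\Sigma^2=(1+o_{\mathbb P}(1))ms^2$ by Chebyshev's inequality. ∎

### E.2 Proof of Theorem 4.6

*Risk formula.* Put $\epsilon=\mathcal V(n)^{1/4}$. Let $k$ be $k(n)$ plus the number of indices $j>k(n)$ with $\lambda_j>\epsilon\gamma$. Since $\sum_{j>k(n)}\lambda_j^2\le n\gamma^2\mathcal V(n)$, there are at most $n\epsilon^2$ such indices, and their eigenvalues sum to at most $n\gamma\epsilon^3$. Thus
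$$k/n\to0,\qquad \rho_k/(n\gamma)\to1,\qquad r_k/n\to\infty.$$
The size $m$ of group $a$ satisfies $m/n_a\to1$ in probability. Conditionally on the assignments, apply Lemma E.1 with $S=\Sigma_a/\pi_a$ and $\kappa=\gamma/\pi_a$. Then $H\theta_a^*=\Delta_a$ and $mw=n_aw_a$, so Lemma 4.2 gives the formula. Also,
$$\|\Delta_a\|_\Sigma^2\le C\|\Delta_a\|_{\Sigma_a}^2\le C\gamma\|\theta_a^*\|^2.$$

*Order of $W$.* By the definition of $k(n)$, we have $\lambda_j>\gamma/b$ for $j\le k(n)$ and $\lambda_j\le\gamma/b$ for $j>k(n)$. For $s\le1$ bounded away from zero, it follows that
$$nW(s)\asymp k(n)+\gamma^{-2}\sum_{j>k(n)}\lambda_j^2=n\mathcal V(n).$$

*Effect of selection.* For a symmetric matrix $M$ with finitely many nonzero entries, independence gives $\operatorname{Var}_P(z^\top Mz)\le C\|M\|_F^2$. Since $\mathbb E_P(dQ/dP)^2\le1/\pi_a$,
$$|\operatorname{tr}M(\Gamma-I)|=\Big|\mathbb E_P\Big[\frac{dQ}{dP}\,(z^\top Mz-\operatorname{tr}M)\Big]\Big|\le C\|M\|_F.$$
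Hence $\|\Gamma^{1/2}-I\|_F\le\|\Gamma-I\|_F\le C$. This is a second-moment analogue of the bounds on mean imbalance in D'Amour et al. (2021).

Put $N_S=\Sigma^{1/2}(S+\kappa I)^{-1}\Sigma^{1/2}$ and $N_\Sigma=\Sigma(\Sigma+\kappa I)^{-1}$. Both have bounded operator norm, and the resolvent identity gives $N_S-N_\Sigma=N_S(I-\Gamma)N_\Sigma$. Therefore $\|\Gamma^{1/2}N_S-N_\Sigma\|_F\le C$. Since
$$\|\Gamma^{1/2}N_S\|_F^2=n_aw_a,\qquad\|N_\Sigma\|_F^2=n_aW(\pi_a),$$
we obtain $|\sqrt{w_a}-\sqrt{W(\pi_a)}|\le C/\sqrt n$. If $n\mathcal V(n)\to\infty$, this gives $w_a/W(\pi_a)\to1$.

*Concentration over the noise.* Write $R=\|u+D\boldsymbol\varepsilon\|^2$, where $u=\Sigma^{1/2}(\Pi_0\theta_0^*-\Pi_1\theta_1^*)$, $D=\Sigma^{1/2}(X_1^\dagger,-X_0^\dagger)$, and $\boldsymbol\varepsilon$ stacks the observed noises. With constants depending also on $\sigma$ and $\sigma_y$, the conditional variance of $R$ is at most
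$$C\|D\|^2(\|u\|^2+\|D\|_F^2)\le C\|D\|^2\bar R.$$
With probability tending to one, $\|D\|^2\le C/n$ by (4), and $\bar R\ge c\mathcal V(n)$. Chebyshev's inequality gives $R/\bar R\to1$ in probability when $n\mathcal V(n)\to\infty$. ∎

### E.3 Proof of Corollary 4.7

Comparison with integrals gives
$$\rho_k\sim\frac{\log^{1-\beta}k}{\beta-1},\qquad r_k\sim\frac{k\log k}{\beta-1},\qquad R_k\asymp k\log^2k.$$
Hence $k(n)\asymp n/\log n$, $\mathcal V(n)\asymp1/\log n$ and $\gamma\sim\log^{1-\beta}n/((\beta-1)n)$. The bias terms in Theorem 4.6 are $O(\gamma)$, which is negligible.

Fix $s\in(0,1]$ and put $j_n=s(\beta-1)n/\log n$. For each $t>0$, we have $\gamma/(s\lambda_{\lceil tj_n\rceil})\to t$. For large $n$, this ratio is at least $t/2$ for all $t\ge1$. By dominated convergence,
$$W(s)=\frac{j_n}{ns}\int_0^\infty\Big(1+\frac\gamma{s\lambda_{\lceil tj_n\rceil}}\Big)^{-2}dt\sim\frac{\beta-1}{\log n}.\tag{11}$$
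Theorem 4.6 completes the proof. ∎

## Appendix F. Proof of Theorem 5.1

Given $(x_i,d_i)_{i\le n}$, the responses $\hat y_i$ are independent with variances $\omega_i=\sigma_{d_i}^2/p(d_i|x_i)^2$. Thus
$$\bar R(\hat\theta^{\rm IPW})\ge\sum_i\omega_i\|X^\dagger e_i\|_\Sigma^2.$$
The $\omega_i$ are i.i.d., bounded above and below, and have mean $\sum_a\sigma_a^2\mathbb E[1/p(a|x)]$.

Apply Lemma E.1(ii) with $Q=P$, $m=n$, $\kappa=\gamma$, and $k$ as in Appendix E.2. The variable
$$\gamma^{-2}\|Hx\|_\Sigma^2=\sum_j\frac{\lambda_j^2}{(\lambda_j+\gamma)^2}z_j^2$$
has mean $nW(1)\to\infty$ and variance at most $CnW(1)$. Its ratio to its mean therefore tends to one in $L^2$. By the triangle inequality and the law of large numbers,
$$\sum_i\omega_i\|X^\dagger e_i\|_\Sigma^2=(1+o_{\mathbb P}(1))\,W(1)\,\mathbb E\omega_1,$$
which is the first claim.

Under the additional condition, Theorem 4.6 gives $\bar R(\hat\theta^{\rm T})=(1+o_{\mathbb P}(1))\sum_a\sigma_a^2W(\pi_a)$. Termwise comparison and Jensen's inequality give
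$$W(\pi_a)\le W(1)/\pi_a\le W(1)\,\mathbb E[1/p(a|x)],$$
which proves the second claim. The last claim follows from (11) and $1/p(1|x)+1/p(0|x)\ge4$. ∎

## Appendix G. Proof of Proposition 6.1

Use Appendix B with $Q=P$, $m=n$ and $k=k(n)$, and let the constants depend on $\pi_*$. By (1), every $u$ with $\|u\|_\Sigma=4C_1/\pi_*$ has $P(|x^\top u|\ge1)\ge1-\pi_*/4$.

Run the proof of Lemma B.4 with $\alpha=\pi_*/2$, $F=\operatorname{span}(v_1,\dots,v_k)$ and $\tau=C\rho_k$. On the event $Z\le\pi_*/4$, each such $u\in\mathcal U$ satisfies $\sum_i\psi(x_i^\top u)\ge(1-\pi_*/2)n$. Since $\psi\le1$, it follows that $\|X_{\mathcal I}u\|^2\ge\pi_*n/2$ whenever $|\mathcal I|\ge\pi_*n$. Treating $u\notin\mathcal U$ as before, we obtain
$$X_{\mathcal I}^\top X_{\mathcal I}+\rho_kI\succeq cn\Sigma$$
simultaneously for all these $\mathcal I$.

The bound $G\succeq c\rho_kI$ passes to every principal submatrix, and $\sum_{j>k}\lambda_j^2\|\boldsymbol z_j\|^2$ can only decrease when rows are deleted. The deterministic part of the proof of Lemma B.5 therefore applies to each $X_{\mathcal I}$, with $\mu_j(N)\le C/n$ for all $j$, and gives both bounds. ∎
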